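# LEARNING TREE LANGUAGES FROM RANDOM TEXT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random examples Fernau's state merging learner for function distinguishable tree languages needs. The answer is governed by the birthday number $B$ of the source, the scale at which the text starts to repeat itself. For every source given by a weighted tree automaton and for every distinguishing function, the learner with high probability mispredicts every single example until the sample size is within a polynomial factor of $B$. Conversely, for the uniform distribution on the trees of a given size in any regular language, a polynomial multiple of $B$ examples makes it almost always right. For irreducible sources, we determine the number of examples needed for exact identification up to a polynomial factor. The distinguishing function enters only through the probability of its rarest value.

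**Mathematics Subject Classification.** 68Q32, 68Q45, 60C05.

## 1. Introduction

Fernau [7] associated with every finite-state "distinguishing function" $\delta$ a class $\delta$-DT of regular tree languages and an algorithm $\delta$-`Ident` that identifies this class from text. His framework extends the learners for reversible languages of Angluin [1] and Sakakibara [14]. He observed that the update time is polynomial, that the number of implicit errors of prediction is not polynomially bounded, and that the performance depends on the size of the automaton for $\delta$.

These are worst-case statements. We ask what happens on a *random* text. If small trees are likely, a telltale set soon appears. But parse trees and XML documents are usually large. A large random tree may exhibit every transition of the target many times over, so one might hope that a few such trees suffice.

Let the examples have size at most $n$ and be drawn independently from a distribution $P$. Put $B=(\sum_t P(t)^2)^{-1/2}$. For the uniform distribution on a set $T$ this is $\sqrt{|T|}$, which is typically exponential in $n$. We prove the following.

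- If $P$ is given by a weighted tree automaton, then among $B/\mathrm{poly}$ examples, with high probability *none* is accepted by the hypothesis formed from all the others (Theorem 4.4). This holds for all $\delta$ simultaneously. The polynomial is explicit in $n$ and the size of the automaton.
- For the uniform distribution on the trees of size $n$, or at most $n$, in any regular language, $B\cdot\mathrm{poly}$ examples give an almost perfect hypothesis (Theorem 5.2).
- For an irreducible source restricted to an interval of sizes, exact identification takes $\max(B,1/\mu)$ examples up to a polynomial factor, where $\mu$ is the probability of the rarest value of $\delta$ (Corollary 5.4).
- Some polynomial factor is unavoidable: the binary trees are identified from little more than $B(\log n)^2/n$ examples, before any example repeats (Theorem 5.6).

The first result is the difficult one. A merge of two small subtrees can affect exponentially many examples and trigger further merges, and this cascade has to be controlled just below the point where it takes over.

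Phase transitions of state merging learners have been studied experimentally for labelled strings [9, 12]. An average-case analysis of learning monomials from positive data is given in [13]. We know of no such analysis for reversible or function distinguishable languages. Learners that exploit frequencies [3, 4] follow a different principle and are not subject to our lower bound.

The closest earlier work is in group theory. Gromov's random groups collapse at the square root of the number of possible relators [8, 10]. Bassino, Nicaud and Weil [2] measure density by collision probability for Markovian words. We borrow the idea of reduced van Kampen diagrams, and Ollivier's device of ordering relators by multiplicity [11, Chap. V]. For groups, Duchin *et al.* [5] exclude collapse up to a factor $\exp(O(n^{2/3}\log^{1/3}n))$ below the square root. We need two further ingredients. Diagrams made of trees are not planar, so we replace Euler's formula by a cancellation lemma. To lose only a polynomial factor, we take a union bound over descriptions of single examples instead of over diagrams.

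Section 2 fixes notation, and Section 3 develops the diagrams. Sections 4 and 5 contain the lower and the upper bounds. Section 6 lists what remains open.

## 2. Definitions

**Trees.** Let $V$ be a finite ranked alphabet with $|V|\ge2$ and with set of constants $V_0$. A symbol with several ranks counts as several symbols. The size $|t|$ of a tree is its number of nodes. A *context* $u$ is a tree with exactly one leaf labelled by the extra symbol $\$$, the *hole*, which is not counted in $|u|$. Filling the hole with $x$ gives $u\#x$. The *breadth-first order* compares nodes by depth and then from left to right. Logarithms are binary.

**The hull.** A *distinguishing function* $\delta$ maps each tree to its state in a complete deterministic bottom-up finite automaton. An *exchange* is the inference

$$u\#x,\quad u'\#x,\quad u'\#y\qquad\Longrightarrow\qquad u\#y.$$

Let $R_\delta(S)$ be the closure of $S$ under exchanges with $\delta(x)=\delta(y)$. Let $R(S)\supseteq R_\delta(S)$ be its closure under all exchanges.

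For regular $T$, the hull $R_\delta(T)$ is the least language of $\delta$-DT containing $T$. On a finite sample $S$, the algorithm $\delta$-`Ident` outputs an automaton for $R_\delta(S)$, and on a text for $T$ it converges to $R_\delta(T)$. See [7, Theorem 6.5 and Section 7], and [6] for strings. We need nothing else about the algorithm.

Write $x\equiv_H y$ if $u\#x\in H\Leftrightarrow u\#y\in H$ for all contexts $u$. This is a congruence. For $H=R_\delta(S)$, the definition gives

$$u\#x,\ u\#y\in H\ \text{ and }\ \delta(x)=\delta(y)\quad\Longrightarrow\quad x\equiv_H y. \tag{1}$$

Moreover $\delta(H)=\delta(S)$, since $\delta(x)=\delta(y)$ implies $\delta(u\#x)=\delta(u\#y)$.

**Sources.** A *weighted tree automaton* $W$ has a finite state set $Q$, a final state $q_f$, and a nonnegative weight for each transition $f(q_1,\dots,q_k)\to q$, where $k\geq 1$, $q_i\in Q\cup V_0$ and $q\in Q$. As in [7], constants serve as their own states. For $a\in V_0$, let $w_a$ be the indicator function of the tree $a$. For $q\in Q$, let $w_q$ vanish on constants, and let

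$$w_q(f(x_1,\dots,x_k))=\sum_{q_1,\dots,q_k}\mathrm{wt}\big(f(q_1,\dots,q_k)\to q\big)\prod_i w_{q_i}(x_i).$$

Put $w=w_{q_f}$, $T(W)=\{t\mid w(t)>0\}$ and $s=|Q|+|V_0|$.

A *source* is a probability distribution $P$ proportional to $w$ on the trees whose size lies in a given set $J\subseteq\{1,\dots,n\}$, and zero elsewhere. Examples are the derivation trees, or the skeletons, of any probabilistic context-free grammar conditioned on their size. So is the uniform distribution on the trees of prescribed sizes greater than one in any regular language.

The *birthday number* is $B=(\sum_tP(t)^2)^{-1/2}$. Throughout, $t_1,\dots,t_N$ are independent examples drawn from $P$.

## 3. Diagrams for the hull

We first show that small trees can be inferred without passing through large ones.

**Lemma 3.1.** *Let $S$ consist of trees of size at most $n$. Let $K\supseteq S$ be closed under all exchanges whose conclusion has size at most $2n$. Then $K$ contains every tree of $R(S)$ of size at most $n$.*

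*Proof.* Assume $S\ne\emptyset$. Call a tree or context *small* if its size is at most $n$. For small trees, write $x\sim y$ if $u\#x,u\#y\in K$ for some small $u$. By hypothesis,

$$x\sim y,\quad u'\#x\in K,\quad |u'\#y|\le 2n\qquad\Longrightarrow\qquad u'\#y\in K. \tag{2}$$

So $\sim$ is transitive. It is also symmetric, and it is reflexive on the subtrees of $S$.

Let $u\#x\in S$ with $x=f(x_1,\dots,x_k)$, and let $y=f(y_1,\dots,y_k)$ be small. Replacing some of the $x_j$ by the corresponding $y_j$ in $u\#x$ always gives a tree of size at most $2n$. Hence (2), applied to one argument at a time, shows:

(a) if $x_j\sim y_j$ for all $j$, then $x\sim y$;

(b) if $x\sim y$ and $x_j\sim y_j$ for all $j\ne i$, then $x_i\sim y_i$.

For (b), start from $u\#y\in K$ and change $y_j$ back to $x_j$ for $j\neq i$.

Form the automaton whose states are the classes of subtrees of $S$. It has a transition $f([x_1],\dots,[x_k])\to[f(x_1,\dots,x_k)]$ for each such subtree, and its only final state is the class containing $S$. By (a) it is deterministic. By (b), each context leads to acceptance from at most one state. Its language is therefore closed under exchanges and contains $R(S)$.

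By (a) and induction, a small tree $y$ that reaches $[x]$ satisfies $y\sim x$. So a small accepted tree is related to a member of $S$, and lies in $K$ by (2). $\square$

**Definition 3.2.** A *cell* is a finite unrooted tree with at least one edge and with labelled vertices, in which the edges at each vertex of degree $d$ are numbered $1,\dots,d$. A *diagram* $D$ is a finite disjoint union of cells, together with a perfect matching of its vertices in which partners have the same label and degree.

For each matched pair $\{v,v'\}$ and each $i$, we *link* the $i$th edge end at $v$ to the $i$th edge end at $v'$. Edges and links form disjoint cycles, called *rings*. The length of a ring is its number of edges. The *components* of $D$ are those of the graph formed by the edges and the matched pairs. The *defect* is

$$\operatorname{df}(D)=\#\text{pairs}-\#\text{rings}+\#\text{components}-\#\text{cells}.$$

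The defect is additive over disjoint unions.

Suppose that $\{z,a\}$ and $\{z',b\}$ are two matched pairs with the same label and the same degree $d$. Rematching them as $\{z,z'\}$ and $\{a,b\}$ amounts to $d$ *switches*, each replacing two links by two other links on the same four ends. A switch changes the number of rings by at most one. It lowers that number by one if the two links lie in different rings.

**Lemma 3.3 (Cancellation).** *Let $F,F'$ be distinct cells of $D$ with an isomorphism $v\mapsto v'$ that preserves labels and edge numbers. Assume that*

(i) *some vertex $v$ of $F$ is matched with $v'$, or*

(ii) *$F$ and $F'$ lie in different components.*

*Then the remaining cells carry a diagram of defect at most $\operatorname{df}(D)$.*

*Proof.* We first reduce (ii) to (i). Take a leaf $z$ of $F$, and let $a,b$ be the partners of $z,z'$. The pair $\{z,a\}$ has only one link, and the rest of its ring connects $z$ with $a$. So removing this pair disconnects nothing. The same holds for $\{z',b\}$. Rematching as $\{z,z'\},\{a,b\}$ therefore joins two components and two rings, and preserves the defect.

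For (i), we maintain a set of disjoint pairs of isomorphic *twin* cells that are to be removed, initially just $(F,F')$. A vertex is *aligned* if it is matched with the corresponding vertex of the twin cell. Every twin pair will always have an aligned vertex.

To *split* an aligned pair $\{z,z'\}$ of degree $d$, replace $z$ by leaves $z_1,\dots,z_d$ with a new label, one on each of its edges. Do the same for $z'$, and match $z_i$ with $z'_i$. This leaves the rings unchanged and adds $d-1$ pairs and $2(d-1)$ cells. The twin pair becomes $d$ twin pairs, each with an aligned leaf. We apply the following two steps as long as possible.

*Step 1: split an aligned pair of degree $d\ge2$.* At most $d-1$ components are added, so the defect does not increase.

*Step 2: take an aligned leaf $v$ whose neighbour $z$ is not aligned.* Let $d$ be the degree of $z$, and let $a,b$ be the partners of $z,z'$. Rematch as $\{z,z'\},\{a,b\}$, and split $\{z,z'\}$.

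The old component falls into $j+1$ components, each containing one of the pairs $\{a,b\},\{z_1,z'_1\},\dots,\{z_d,z'_d\}$. One of these components consists only of the edges at $v$ and $v'$, and it does not contain $\{a,b\}$. Thus $j\ge1$.

To count rings, undo the $d$ switches one at a time. The $i$th involves a link of $\{z_i,z'_i\}$ and a link of $\{a,b\}$. For each of the $j$ components not containing $\{a,b\}$, the first switch involving that component acts on two different rings. Hence

$$\#\text{old rings}\le\#\text{new rings}-j+(d-j).$$

The defect therefore changes by at most

$$(d-1)+(d-2j)+j-2(d-1)=1-j\le0.$$

Neither step disturbs other aligned pairs, and each decreases the number of vertices in twin cells that are not aligned leaves. When no step applies, each twin pair consists of two single edges matched with each other. This is a component of defect $2-1+1-2=0$, and we delete it. The cells other than $F,F'$ have only been rematched. $\square$

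A tree $t$ gives a cell $\top(t)$, where $\top$ is a new unary symbol. At a symbol of rank $k$, the edges to the children are numbered $1,\dots,k$, and the edge to the parent is numbered $k+1$.

A *fragment* is a tree $c$ over $V\cup\{\top,\$\}$ with any number of holes, whose root is not a hole and in which $\top$ occurs at most at the root. Let $h(c)$ be its number of holes and $|c|$ its number of nodes labelled in $V$. Cutting $r-1$ edges of $\top(t)$ produces $r$ fragments, each cut leaving a hole in the upper one.

**Lemma 3.4.** *Let $D$ have defect at most $0$ and consist of $m\geq 1$ cells of the form $\top(t)$. Then the cells can be cut into at most $3m-4$ fragments which fall into pairs of equal fragments with matched roots.*

*Proof.* A link joins two upper ends or two lower ends of edges. The two kinds alternate along a ring, so every ring has even length. Cut the edges whose ring has length at least four, and let $b$ be their number. If there are $\nu$ vertices, then there are $\nu/2$ pairs and $\nu-m$ edges. Hence

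$$0\ge\operatorname{df}(D)\ge\frac\nu2-\Big(\frac{\nu-m-b}2+\frac b4\Big)+1-m=\frac b4-\frac m2+1.$$

So there are $m+b\le3m-4$ fragments.

The two edges of a ring of length two have matched upper ends, matched lower ends and the same child number. Thus the matching maps each fragment onto an equal fragment, root to root. No fragment is mapped to itself, since no vertex is. $\square$

An *example cell* is a copy of some $\top(t_i)$, tagged with $i$. A diagram is *reduced* if no vertex of an example cell is matched with the corresponding vertex of another cell with the same tag.

For $I\subseteq\{1,\dots,N\}$, an *$I$-certificate of area $k$* for a tree $t$ is a diagram of defect at most $0$ that consists of one *outer* cell $\top(t)$ and $k$ example cells with tags in $I$. By Lemma 3.3(i), every certificate can be replaced by a reduced one of no larger area.

**Lemma 3.5.** *For $i\in I$, the tree $t_i$ has an $I$-certificate of area $1$. If the premises of an exchange have $I$-certificates of areas $k_1,k_2,k_3$, then its conclusion has one of area $k_1+k_2+k_3$.*

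*Proof.* Two copies of a cell, matched vertex by vertex, form a diagram of defect $0$. This proves the first claim.

For the second, take the cells of $u\#x$, $u'\#x$, $u'\#y$ and $u\#y$. Match the two copies of each of $\top(u)$, $\top(u')$, $x$ and $y$. If there are $\nu$ vertices, the four edges at the holes form one ring, and the other $\nu-8$ edges lie in rings of length two. The defect is $\nu/2-(\nu/2-3)+1-4=0$. Add the three certificates one at a time, each time cancelling the outer cell against the cell of the corresponding premise by Lemma 3.3(ii). $\square$

## 4. The lower bound

Fix a source $P$ and put

$$M=\lceil n\log|V|\rceil,\qquad \Lambda=12n^3(M+2s^2),\qquad \theta=\frac1{2\Lambda^3}.$$

The next lemma is the only place where we use that $P$ comes from an automaton.

**Lemma 4.1.** *There is a function $\psi$ on the fragments with at most $n+1$ nodes, holes included, such that*

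(a) *$B^2P(t)^2\le\psi(c_1)\cdots\psi(c_r)$ whenever $|t|\le n$ and $\top(t)$ is cut into $c_1,\dots,c_r$;*

(b) *$\psi(c)\ge|V|^{-|c|}$;*

(c) *$\sum_c\psi(c)\,n^{-h(c)}\le12s^2n$.*

*Proof.* We generate the distribution $B^2P^2$ by a branching process. A *type* is a triple $\tau=(q,q',j)$ with $q,q'\in Q\cup V_0$ and $1\le j\le n$ such that

$$Z(\tau)=\sum_{|x|=j}w_q(x)w_{q'}(x)>0.$$

A node of type $(a,a,1)$ is a leaf $a$. A node of type $\tau=(q,q',j)$ with $q,q'\in Q$ receives the label $f$ and children of types $\tau_i=(q_i,q'_i,j_i)$, where $\sum_i j_i=j-1$, with probability

$$\mathrm{wt}\big(f(q_1,\dots,q_k)\to q\big)\;\mathrm{wt}\big(f(q'_1,\dots,q'_k)\to q'\big)\;\frac{\prod_iZ(\tau_i)}{Z(\tau)}.$$

These probabilities sum to one. By induction on $j$, the type $\tau$ generates a tree $x$ of size $j$ with probability $w_q(x)w_{q'}(x)/Z(\tau)$.

Add a start type. It has label $\top$ and a child of type $(q_f,q_f,j)$, where $j\in J$ is chosen with probability proportional to $Z(q_f,q_f,j)$. It generates $\top(t)$ with probability $B^2P(t)^2$.

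Say that a tree *begins with* $c$ if it arises from $c$ by filling the holes. Define

$$\psi(c)=|V|^{-|c|}+\sum_\tau\Pr[\text{the tree generated from }\tau\text{ begins with }c],$$

where the sum includes the start type. Then (b) holds.

The probability of $\top(t)$ is a sum, over all typings of its nodes, of products of one-step probabilities. Dropping the requirement that a hole and the root of the fragment below it have the same type can only enlarge this sum. This gives (a).

The term $|V|^{-|c|}$ is also the probability that a random, possibly infinite, tree begins with $c$: choose all labels uniformly from $V$, with or without $\top$ on top. So $\psi$ is a sum of at most $s^2n+3$ such probabilities.

Number the nodes of $c$ breadth-first, and let $X\subseteq\{2,\dots,n+1\}$ be the set of numbers of its holes. A tree begins with at most one fragment with a given $X$, since that fragment can be read off node by node. Each of the probabilities therefore contributes at most $\sum_Xn^{-|X|}=(1+1/n)^n<3$ to the sum in (c). Finally, $3(s^2n+3)\le 12s^2n$. $\square$

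Let $\mathbf z$ be a list of fewer than $3M$ trees of size at most $n$, and let $|t|\le n$. A *description of $t$ from $\mathbf z$* is a cutting of $\top(t)$ into fragments, each declared *free* or *copied*. A copied fragment must also occur either in $\top(z)$ for some $z$ in the list, or in $\top(t)$ at a node that precedes its own root in breadth-first order. A description with $r$ fragments has the *score*

$$\Lambda^{-r}\prod_{c\text{ free}}\psi(c)^{1/2}\prod_{c\text{ copied}}\psi(c)^{-1/2}.$$

Let $Y(t\mid\mathbf z)$ be the largest score of a description of $t$ from $\mathbf z$.

**Lemma 4.2.** $\sum_tP(t)\,Y(t\mid\mathbf z)\le1/B$.

*Proof.* By Lemma 4.1(a), $P(t)$ times the score is at most $B^{-1}\Lambda^{-r}\prod_{c\text{ free}}\psi(c)$. We sum this over all trees and all their descriptions.

Encode a description by the breadth-first numbers in $\top(t)$ of the roots of its fragments, for which there are at most $n^r$ choices. Add each free fragment itself. For each copied fragment, add a pointer to the root of an occurrence as above, given by a tree and a breadth-first number. There are at most $3M(n+1)\le6Mn$ pointers.

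The code determines both $t$ and the description. Indeed, rebuild $\top(t)$ in breadth-first order. For the next node, we know its fragment and its position within that fragment. Its label is read either from the free fragment or from the same relative position below the pointer. If the pointer leads into $\top(t)$, that node has already been rebuilt, because descending along the same path from two nodes preserves their breadth-first order.

The free fragments have fewer than $r$ holes in total, so

$$\prod_{c\text{ free}}\psi(c)\le n^r\prod_{c\text{ free}}\psi(c)n^{-h(c)}.$$

By Lemma 4.1(c), the whole sum is at most

$$\frac1B\sum_{r\ge1}\Lambda^{-r}n^{2r}(6Mn+12s^2n)^r=\frac1B\sum_{r\ge1}2^{-r}=\frac1B.\qquad\square$$

Call the sample *generic* if, for every $1\le l\le3M$ and all distinct indices $i_1,\dots,i_l$,

$$\prod_{j=1}^lY(t_{i_j}\mid t_{i_1},\dots,t_{i_{j-1}})<\theta^{\,l}.$$

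By Lemma 4.2 and independence, each product has expectation at most $B^{-l}$. By Markov's inequality, the sample fails to be generic with probability at most $\sum_{l\ge1}(2\Lambda^3N/B)^l$. Hence

$$\Pr[\text{the sample is not generic}]\le4\Lambda^3N/B, \tag{3}$$

the bound being trivial when its right side exceeds one.

**Lemma 4.3.** *Let the sample be generic. Let $D$ be a reduced diagram of defect at most $0$ that consists of $k$ example cells, $1\le k\le3M$, and at most one outer cell. Then there is an outer cell $\top(t)$, and $k<\frac12|t|\log|V|$.*

*Proof.* Put $\ell=|t|$ if there is an outer cell $\top(t)$, and $\ell=0$ otherwise. Lemma 3.4 cuts $D$ into at most $3k$ fragments. List the tags as $i_1,\dots,i_l$ so that their multiplicities satisfy $m_1\ge\dots\ge m_l$. Put $m_{l+1}=0$ and $Y_j=Y(t_{i_j}\mid t_{i_1},\dots,t_{i_{j-1}})$.

Compare the fragments of example cells first by the position of their tag in this list, and then by the breadth-first number of their root. Paired fragments are never tied, because $D$ is reduced. When both members of a pair lie in example cells, declare the later one copied. Declare all other fragments of example cells free. Each cell with tag $i_j$ now carries a description of score at most $Y_j$.

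Multiply the scores of all example cells. The factors $\psi^{\pm1/2}$ cancel, except for fragments paired with fragments of the outer cell. By Lemma 4.1(b), the product is at least $\Lambda^{-3k}|V|^{-\ell/2}$. On the other hand, it is at most

$$\prod_jY_j^{m_j}=\prod_j(Y_1\cdots Y_j)^{m_j-m_{j+1}}<\theta^{\sum_jj(m_j-m_{j+1})}=\theta^k=2^{-k}\Lambda^{-3k}.$$

So $k<\frac12\ell\log|V|$, and in particular $\ell>0$. $\square$

**Theorem 4.4 (Birthday bound).** *For every source and every $N$,*

$$\Pr\big[\,t_i\in R(\{t_j\mid j\ne i\})\text{ for some }i\,\big]\le\frac{4\Lambda^3N}{B}.$$

*For fixed $V$ and $W$, the right side is $O(n^{12}N/B)$.*

*Proof.* By (3), it suffices to show that the event does not occur for a generic sample. Fix $i$ and let $I=\{1,\dots,N\}\setminus\{i\}$. Let $K$ be the set of trees that have an $I$-certificate of area at most $M$. It contains $t_j$ for all $j\in I$.

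Consider an exchange with premises in $K$ and a conclusion of size at most $2n$. By Lemma 3.5, the conclusion has a certificate of area at most $3M$, which we may take to be reduced. By Lemma 4.3, its area is then less than $n\log|V|\le M$. So the conclusion is in $K$, and Lemma 3.1 applies.

If $t_i\in R(\{t_j\mid j\in I\})$, then $t_i$ therefore has a reduced $I$-certificate of area at most $M$. Tag its outer cell with $i$. The result is a reduced diagram with at most $M+1\le 3M$ example cells and no outer cell. This contradicts Lemma 4.3. $\square$

**Corollary 4.5.** *With probability at least $1-4\Lambda^3N/B$, the following holds for all $\delta$ at once: for every $i\le N$, the hypothesis of $\delta$-`Ident` on $t_1,\dots,t_{i-1}$ rejects $t_i$. Moreover, the expected probability mass of $R(\{t_1,\dots,t_N\})$ is at most $4\Lambda^3(N+1)/B$.*

*Proof.* Use $R_\delta\subseteq R$. For the second claim, apply the theorem to $N+1$ examples. $\square$

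The corollary covers every learner that never overgeneralizes on targets from $\delta$-DT. Since $R_\delta(S)$ is a possible target, the hypothesis of such a learner on $S$ is contained in $R_\delta(S)$.

**Example 4.6.** The theorem does not extend to arbitrary distributions with a factor polynomial in $n$. Identify words over two unary symbols with trees ending in a constant $c$, and let $g$ be binary. With probability $1/2$, draw a uniform word of length $5h$. Otherwise, draw distinct words $x,y$ of length $h$ and $z_1,\dots,z_{3h}\in\{x,y\}$ uniformly, and output

$$g(x,g(y,g(z_1,\dots g(z_{3h},c)\dots))).$$

Here $n=O(h^2)$ and $B=\Theta(2^{5h/2})$. Take $N=h\,2^{2h}$. With probability tending to one, the first half of the sample contains two words $u\#x$ and $u\#y$ with $|u|=4h$ and $x\ne y$. The second half then contains $\Theta(h)$ trees of the second kind for this pair $(x,y)$, and any one of them lies in the hull of the other examples. So $B^{4/5+o(1)}$ examples suffice for a correct prediction.

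## 5. The upper bounds

In this section, $S=\{t_1,\dots,t_N\}$ and $H=R_\delta(S)$.

**Lemma 5.1.** *Let $E$ be a set of ordered pairs of trees in which each tree occurs at most $d$ times on each side. Let $p=\sum_{(t,t')\in E}P(t)P(t')>0$. For $N\ge2$,*

$$\Pr[E\cap S^2=\emptyset]\le\frac9{N^2p}+\frac{6d\max_tP(t)}{Np}.$$

*If $P$ is uniform on $T$ and $E\subseteq T^2$, this bound equals $\frac{|T|}{|E|}\big(\frac{9B^2}{N^2}+\frac{6d}N\big)$.*

*Proof.* Let $h=\lfloor N/2\rfloor\ge N/3$. Let $X$ count the pairs $(i,j)$ with $i\le h<j\le2h$ and $(t_i,t_j)\in E$. Then $\mathbb EX=h^2p$ and $\operatorname{Var}X\le h^2p+2h^3pd\max_tP(t)$. Apply Chebyshev's inequality. $\square$

**Theorem 5.2 (Uniform sources).** *Let $P$ be uniform on a set $T$ of trees of size at most $n$. Let $T$ be accepted by a deterministic automaton with $m$ transitions, counting those for constants, in which trees reaching the same state have the same size and the same $\delta$-value. Then, for $0<\varepsilon<1$,*

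$$\Pr[P(H)<1-\varepsilon]\le\frac{32\,n^2m^3B}{\varepsilon N}.$$

*Proof.* We may assume $N\ge\max(B,2)$. Put $\eta=\varepsilon/(2m)$. As long as some transition is used by fewer than $\eta|T|$ of the currently accepted trees, delete it. The resulting automaton accepts a set $T'$ of at least $(1-\varepsilon/2)|T|$ trees. From now on, we work in this automaton.

For a transition $\tau$ into a state $q$, let $X_\tau$ be the set of trees whose run ends with $\tau$. Let $U_q$ be the set of contexts leading from $q$ to acceptance. Then $|U_q||X_\tau|\ge\eta|T|$.

Let $\tau,\tau'$ both lead into $q$, with $|X_\tau|\le|X_{\tau'}|$. Choose an injection $\varphi:X_\tau\to X_{\tau'}$ and put

$$E=\{(u\#x,\ u\#\varphi(x))\mid u\in U_q,\ x\in X_\tau\}.$$

A tree has at most $n$ factorizations, so $|E|\ge\eta|T|/n$ and $d\le n$. By Lemma 5.1, the sample misses $E$ with probability at most $15n^2B/(\eta N)$. There are at most $m^2$ such sets.

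Suppose that none of them is missed. We claim that all trees reaching the same state are $\equiv_H$-equivalent, and use induction on their size. The members of one $X_\tau$ are equivalent because their immediate subtrees are. By (1), the observed pair connects $X_\tau$ with $X_{\tau'}$. This proves the claim. So $H$ contains all trees of $T'$ that reach the same final state as some example in $T'$.

The final states reached by fewer than $\eta|T|$ trees account for at most $\varepsilon|T|/2$ trees. Each other final state is missed by the sample with probability at most $(1-\eta)^N\le1/(\eta N)$. The total failure probability is at most $(15n^2m^2B+m)/(\eta N)$, which is within the stated bound. $\square$

Fix a regular language and $\delta$, and let $T$ consist of the trees of the language of size $n$, or of size between $2$ and $n$. A product construction gives $m=n^{O(1)}$. By Corollary 4.5 and Theorem 5.2, the accuracy of the learner rises from $o(1)$ to $1-o(1)$ within a polynomial factor of $\sqrt{|T|}$.

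We turn to exact identification. Call $W$ *irreducible* if $T(W)$ is infinite and, for all $p,q\in Q$, some context has a run of positive weight from $p$ at the hole to $q$ at the root. Such contexts can then be chosen arbitrarily large.

**Theorem 5.3 (Irreducible sources).** *Let $W$ be irreducible, let $T=T(W)$, and let $\delta$ be any distinguishing function. There is a constant $C$ such that, whenever $J\subseteq\{1,\dots,n\}$ is an interval of at least $C$ integers,*

$$H=R_\delta\big(\{t\in T\mid\delta(t)\in\delta(S)\}\big)$$

*with probability at least $1-Cn^2B/N$.*

*Proof.* We may assume $N\ge\max(B,2)$. First fix trees $x,y$ with $w_p(x),w_p(y)>0$ for some $p\in Q$. We show that, except with probability $O(n^2B/N)$, the sample contains $u\#x$ and $u\#y$ for some $u$.

For each $q\in Q$, fix a context $c_q$ leading from $p$ to $q$. Let $L\ge2$ bound the sizes of all $c_q\#x$ and $c_q\#y$. Put $L'=\rho L+1$, where $\rho$ is the largest rank. Fix also contexts $c_q^+$ from $p$ to $q$ of size at least $L'$.

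Let $P(t)>0$. We can write $t=v\#z$ with $\min(|t|,L)\le|z|\le L'$: take $z=t$ if $|t|<L$, and a minimal subtree of size at least $L$ otherwise. Then

$$w(t)=\sum_{q\in Q}w(v;q)\,w_q(z),$$

where $w(v;q)$ is the weight of $v$ with state $q$ at its hole. Only finitely many $z$ are possible, so $w(v;q)=\Omega(w(t))$ for some $q$.

Put $u=v\#c_q$ if $|t|$ lies in the upper half of $J$, and $u=v\#c_q^+$ otherwise. For large $C$, both $u\#x$ and $u\#y$ have their size in $J$. Both then have probability $\Omega(P(t))$.

Let $E$ be the set of pairs $(u\#x,u\#y)$ so obtained. Each pair comes from at most $n$ contexts $u$, and each $u$ comes from $O(1)$ trees $t$. The total probability of $E$ is thus $\Omega(1/(nB^2))$, and $d\le n$. Since $\max_tP(t)\le1/B$, Lemma 5.1 gives the asserted bound.

Now choose a representative $x(q,e)$ for each $q\in Q\cup V_0$ and each value $e$ for which there is a tree $x$ with $w_q(x)>0$ and $\delta(x)=e$. For every transition $f(q_1,\dots,q_k)\to q$ of positive weight and all possible $e_1,\dots,e_k$, consider the pair

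$$y=f\big(x(q_1,e_1),\dots,x(q_k,e_k)\big),\qquad x=x(q,\delta(y)).$$

There are finitely many such pairs. By (1), except with probability $O(n^2B/N)$, they all satisfy $x\equiv_Hy$.

By induction, every tree $t$ with $w_q(t)>0$ is then equivalent to $x(q,\delta(t))$. So any two trees of $T$ with the same $\delta$-value are equivalent. Hence

$$S\subseteq\{t\in T\mid\delta(t)\in\delta(S)\}\subseteq H,$$

and taking hulls completes the proof. $\square$

**Corollary 5.4.** *In the situation of Theorem 5.3, let*

$$\mu=\min_{e\in\delta(T)}P\big(\delta^{-1}(e)\big).$$

*If $\mu=0$, the learner never reaches $R_\delta(T)$. Otherwise, the least $N$ with $\Pr[H=R_\delta(T)]\ge1/2$ lies between*

$$\Omega\big(n^{-12}\max(B,1/\mu)\big)\qquad\text{and}\qquad O\big(n^2\max(B,1/\mu)\big).$$

*Proof.* If $H=R_\delta(T)$, then $\delta(S)=\delta(T)$, which has probability at most $\mu N$. Also $P(H)=1$, which has probability $O(n^{12}N/B)$ by Corollary 4.5. Conversely, $\delta(S)=\delta(T)$ fails with probability at most $|\delta(T)|(1-\mu)^N$. Now apply Theorem 5.3. $\square$

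The target need not be $\delta$-distinguishable, so the corollary also gives the speed of the approximate identification in [7, Section 7].

**Example 5.5.** Let $T$ consist of all trees with at least two leaves over one binary symbol and $\sigma$ constants. Let $P$ be uniform on those with at most $\ell$ leaves. Then $B=(4\sigma)^{\ell/2}$ up to a polynomial factor, and this is the cost of identifying $T$ with the trivial distinguishing function.

Fernau's function *Ter* records the set of symbols occurring in a tree, so it has $\mu=\Theta(\sigma^{-\ell})$. Using *Ter* therefore costs at most a polynomial factor if $\sigma\le4$, and an exponential factor if $\sigma\ge5$.

Finally, we show that the cascade of merges does start below $B$. The idea of first finding one short relation and then using it to produce more collisions is Kozma's, as presented for groups in [5].

**Theorem 5.6.** *Let $T$ be the set of all trees other than $a$ over a binary symbol $f$ and a constant $a$, and let $\delta$ be constant on $T$. Let $P$ be uniform on the trees of $T$ with at most $n$ interior nodes. If $Nn/(B\log^2n)\to\infty$, then $H=T$ with probability tending to one.*

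*Proof.* There are $C_j=\Theta(4^jj^{-3/2})$ trees and $(j+1)C_j$ contexts with $j$ interior nodes, where $C_j$ is the Catalan number. Thus $B^2=\Theta(C_n)$. Let $\ell$ be maximal with $4^\ell\le n/(4\log n)$.

Let $E_1$ consist of the pairs $(u\#x,u\#y)$ in which $x\ne y$ have $\ell$ interior nodes each and $u$ has $n-\ell$. Distinct occurrences of subtrees of equal size are disjoint, so the pair determines $(u,x,y)$. Therefore

$$|E_1|=(n-\ell+1)\,C_{n-\ell}\,C_\ell(C_\ell-1)=\Theta\big(B^2n^2/\log^4n\big),$$

and $d\le n^2$. By Lemma 5.1, the first half of the sample contains such a pair with probability tending to one. Fix its $x$ and $y$, so that $x\equiv_Hy$.

Let $\xi$ be the number of occurrences of $x$ as a subtree of a uniform context with $j=n-3$ interior nodes. Contracting one or two marked occurrences to leaves gives

$$\mathbb E\xi=\frac{(j-\ell+1)(j-\ell)\,C_{j-\ell}}{(j+1)C_j}\sim n4^{-\ell}\ge4\log n,$$

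$$\mathbb E\,\xi(\xi-1)=\frac{(j-2\ell+1)(j-2\ell)(j-2\ell-1)\,C_{j-2\ell}}{(j+1)C_j}\sim(n4^{-\ell})^2.$$

By Chebyshev's inequality, for large $n$ at least half of these contexts $u$ contain at least $k=\lceil2\log n\rceil$ occurrences of $x$. For each such $u$, form $2^k\ge n^2$ contexts $u'$ by replacing any subset of the first $k$ occurrences by $y$.

Put $z=f(a,a)$, and let $z'$ be one of $f(z,a)$, $f(a,z)$ and $f(z,z)$. Let $E_2$ be the set of all pairs $(u\#z,u'\#z')$. Each pair arises $O(n)$ times, so $|E_2|=\Omega(n^2B^2)$. Also $d=n^{O(\log n)}=o(N)$.

By Lemma 5.1, the second half of the sample contains such a pair with probability tending to one. Since $x\equiv_Hy$, we get $u\#z'\in H$, and hence $z\equiv_Hz'$ by (1). These three relations make every tree of $T$ equivalent to $z$. So $T\subseteq H$, and clearly $H\subseteq T$. $\square$

For $N=o(B)$, a repeated example has probability at most $N^2/B^2=o(1)$. So the learner can finish before the text repeats itself, and the factor $\Lambda^3$ in Theorem 4.4 cannot be replaced by $o(n/\log^2n)$.

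## 6. Discussion and prospects

We have located the transition up to a polynomial factor, but we have not determined that factor. For binary trees, the transition lies between the orders $B/n^{12}$ and $B(\log n)^2/n$. We conjecture a sharp threshold of order $B(\log n)/n$.

For weighted sources that are neither uniform nor irreducible, we have only the lower bound. Different parts of such an automaton may be learned at different times. It would be interesting to know whether each of these times is again a birthday number.

Theorem 4.4 also bears on the choice of $\delta$, a question raised in [7]. No choice, even one made after seeing the data, lets the learner predict much before the birthday bound. To learn from few large trees, a learner must be given small examples as well, or must risk overgeneralizing.
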